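# Dimension free kurtosis thresholds for moment matching with rotated covariance factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalised unscented transform matches the mean, the covariance, and all marginal third and fourth moments of $n$ assets with $2n+1$ points, but its weights can be negative. Contreras (2026) proposed rotating the covariance factor to avoid this and proved existence theorems for two assets. We prove existence theorems for arbitrarily many assets. With zero skewness and any positive definite covariance matrix, some factor gives positive weights whenever every kurtosis is at least $\min\{13,\,3+C\sqrt{(\log n)/n}\}$, where $C$ is an absolute constant. The limit 3 is optimal, because for some covariance matrices no distribution has all kurtoses below $3-12/\sqrt n$. With skewness, fix a lower bound $\lambda>0$ on the eigenvalues of the correlation matrix and an upper bound $s$ on the absolute skewnesses. Positive weights then exist for all sufficiently large $n$ if the kurtoses stay bounded and exceed $(\sqrt{3-2\lambda^2/3}+s\sqrt{2/\lambda})^2$ by a fixed margin. For equal kurtoses, Pearson's inequality is sufficient in every dimension up to a factor depending only on $\lambda$.

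## 1. Introduction

A scenario set can enter a stochastic program only if its weights are probabilities, and closed form generators do not guarantee this. The generalised unscented transform of Ebeigbe et al. (2025), or GenUT, puts one point at the mean and two on the line along each column of a covariance factor. For $n$ uncorrelated assets with zero skewness and kurtosis $K$, the symmetric root leaves the weight $1-n/K$ at the mean. The kurtosis it needs therefore grows linearly with $n$.

Contreras (2026) characterised the factors that give nonnegative weights and searched for them numerically by rotation. The search succeeded on all 207 datasets tested, with up to 160 assets, but the accompanying existence theory covers only two assets. It shows that, with zero skewness, a feasible factor exists exactly when $K_1,K_2\ge1$ and $(K_1,K_2)\ne(1,1)$. It also gives a sufficient condition for two skewed assets with equal kurtosis.

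We extend this theory to arbitrary dimension through three results. First, with zero skewness, kurtoses of at least 13 suffice for every $n$ and every positive definite covariance matrix. So do kurtoses of at least $3+C\sqrt{(\log n)/n}$. Neither the conditioning of the matrix nor the spread of the kurtoses is restricted. Second, the limit 3 cannot be lowered by any generator, whatever its number of scenarios. Third, for correlation matrices with eigenvalues bounded away from zero and for bounded kurtoses, we give an explicit sufficient condition with skewness in large dimension.

The proofs separate two tasks. Most columns of the factor are random, and they reproduce the covariance at a small cost in kurtosis. A few reserved columns of low probability are then moved until all moment equations hold exactly.

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 treat symmetric and skewed marginals, and Section 6 concludes. The longer proofs are in Appendix A.

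## 2. Related literature

The closest work is Contreras (2026), whose criterion for a fixed factor we use throughout. Minnozzi and Sagliano (2026) obtain valid sigma point rules by optimising points and weights numerically. The general existence guarantee they quote needs a number of points quadratic in $n$ for the moments considered here. We know of no earlier dimension free existence theorem for $2n+1$ points.

Two of our devices have precedents in moment matching. Ponomareva et al. (2015) reserve one direction to supply what is missing from the sums of the marginal moments. We let such directions vary so that they correct each marginal separately. Foldnes and Olsson (2016) produce skewness and kurtosis through linear combinations of independent nonnormal variables, and our skewed columns come from orthogonalising vectors of that kind.

Random rotations were used to obtain factors with small entries by Kashin and Szarek (2003), and Ryutin (2026) improves their bound by choosing a basis one vector at a time. Those results bound the largest entry, which in general costs a logarithmic factor, and they do not prescribe moments. Our lower bound follows their idea of placing many unit vectors in a space of low dimension. It uses the classical four-wise independent sign vectors of dual BCH codes (Alon et al., 1986; see also König, 1995). Our continuation argument is in the spirit of Dancer (1973).

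## 3. Valid and feasible factors

After centring and scaling each asset, the targets are a positive definite correlation matrix $R$, a skewness vector $S$, and a raw kurtosis vector $K$. Write $K_*=\min_jK_j$. The symbol $\circ$ denotes entrywise products and powers, and $|\cdot|_p$ is the usual $\ell_p$ norm. A matrix $L$ has columns $L_i$ and rows $L_{j\cdot}$.

A factor is a square matrix with $LL^\top=R$. We call it **valid** if there are $u,w\in\mathbb R^n$ with

$$
L^{\circ3}u=S,\qquad L^{\circ4}w=K,\qquad d_i:=w_i-u_i^2>0,\qquad \sum_i\frac1{d_i}\le1. \tag{1}
$$

Given (1), choose $a_i,b_i>0$ with $a_i-b_i=u_i$ and $a_ib_i=d_i$. Put mass $b_i/(d_i(a_i+b_i))$ at $a_iL_i$, mass $a_i/(d_i(a_i+b_i))$ at $-b_iL_i$, and the *centre weight* $1-\sum_i1/d_i$ at zero. The $i$th pair contributes $0,1,u_i,w_i$ to the first four moments along $L_i$, so these $2n+1$ points match all the targets.

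As in Contreras (2026), a valid factor is **feasible** if $L^{\circ3}$ and $L^{\circ4}$ are also nonsingular, in which case $u$ and $w$ are unique. Factors with both powers nonsingular are dense among all factors. Indeed, both determinants are analytic in the orthogonal matrix $R^{-1/2}L$, and both are nonzero at triangular factors, which occur in each component of the orthogonal group.

We equip $\mathbb R^n$ with

$$
\langle x,y\rangle=x^\top R^{-1}y,\qquad \|x\|^2=\langle x,x\rangle .
$$

Orthogonality of columns always refers to this inner product. A square matrix is a factor exactly when its columns are orthonormal. The vectors $v_j=Re_j$ satisfy $\|v_j\|=1$ and $\langle v_j,x\rangle=x_j$. In particular, $(R^{-1})_{jj}=\|e_j\|^2\ge1$.

## 4. Symmetric marginals

### 4.1. The threshold

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $R$ be any positive definite correlation matrix of order $n$, and let $S=0$. A feasible factor with positive centre weight exists under either of the conditions*

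*(a) $K_*\ge13$;*

*(b) $K_*\ge3+C\sqrt{(\log n)/n}$.*

The corresponding lower bound applies to all distributions.

**Proposition 2.** *For every $n\ge6$ there is a positive definite correlation matrix for which no distribution has all marginal kurtoses at most $3-12/\sqrt n$. For $n\ge3$, the same holds with any fixed number below $3/2$ in place of $3-12/\sqrt n$.*

Let $\kappa_n$ be the infimum of the numbers $\kappa$ such that $S=0$ and $K_*>\kappa$ guarantee a feasible factor for every $R$ of order $n$. The two asset theorem gives $\kappa_2=1$, which is Pearson's bound. Proposition 2 shows that this bound is already insufficient for three assets, and altogether

$$
3-\frac{12}{\sqrt n}\le\kappa_n\le\min\Big\{13,\;3+C\sqrt{\frac{\log n}{n}}\Big\}.
$$

Thus $\kappa_n\to3$. In this worst case sense, the restriction to $2n+1$ points costs nothing in the limit.

### 4.2. A column that absorbs the excess kurtosis

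Let $\ell$ be a vertex of the box $\prod_j[-K_j^{1/4},K_j^{1/4}]$ at which $\|\cdot\|$ attains its maximum over the box. Let the columns of the $n\times(n-1)$ matrix $N$ be an orthonormal basis of $\ell^\perp$. For $\rho\in(0,1)$, define

$$
r=\frac{1-\rho}{(1+\rho)\sqrt n},\qquad \phi(p)=\max_{|x|_2\le r}|p+x|_4^4,\qquad \Phi=\min\Big\{1,\max_j\phi(N_{j\cdot})\Big\}.
$$

The function $\phi$ is even and convex, so

$$
\phi(tp)\le\phi(p)\qquad(0\le t\le1). \tag{2}
$$

**Proposition 3.** *Let $n\ge3$ and $S=0$. A feasible factor with positive centre weight exists if, for some such $N$ and $\rho$,*

$$
K_*>\frac{(n-1)\Phi}{1-\rho^4}+\frac1{\rho^4n^2}. \tag{3}
$$

This replaces $n$ equations by one inequality. The first term pays for the columns of $N$, and the second pays for one column near $\ell$ that supplies the kurtosis still missing from each asset. The extremal choice of $\ell$ makes the bound independent of the conditioning of $R$.

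We also need a standard estimate. If $U$ is uniform on the Euclidean unit sphere of $\mathbb R^m$, then with probability $1-O(m^{-2})$,

$$
m|U|_4^4=3+O\Big(\sqrt{\tfrac{\log m}{m}}\Big),\qquad |U|_6^3=O(1/m),\qquad |U|_\infty=O\Big(\sqrt{\tfrac{\log m}{m}}\Big). \tag{4}
$$

To see this, write $U$ as a normalised Gaussian vector, truncate the Gaussian coordinates at $O(\sqrt{\log m})$, and apply Bernstein's inequality to their second, fourth, and sixth powers.

*Proof of Theorem 1.* The case $n=1$ is immediate. For $n=2$, the two asset theorem of Contreras (2026) gives feasible factors with $\sum_i1/d_i$ arbitrarily close to $1/K_*$.

Let $n\ge3$ and $m=n-1$, and choose $N$ uniformly among the orthonormal bases of $\ell^\perp$. Each row is a fixed number in $[0,1]$ times a uniform unit vector $U_j$. By (2), $\Phi\le\max_j\phi(U_j)$.

For (a), the moments of the uniform distribution on the sphere give

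$$
\mathbb E\,m|U_j|_4^4=\frac{3m}{m+2},\qquad \operatorname{Var}\big(m|U_j|_4^4\big)=\frac{24m^2(m-1)}{(m+2)^2(m+4)(m+6)}<\frac{24}{n}.
$$

For some $N$, the $n$ squared deviations from the mean therefore sum to less than 24. Then $m|U_j|_4^4<3+\sqrt{24}<7.9$ for all $j$.

Take $\rho=1/2$, so that $r=1/(3\sqrt n)$. For $n\ge13$, the triangle inequality bounds the right side of (3) by

$$
\frac{16}{15}\Big(7.9^{1/4}+\frac{1}{3\cdot13^{1/4}}\Big)^4+\frac{16}{169}<12.7.
$$

For $3\le n\le12$, the inequality $\Phi\le1$ bounds it by $16(n-1)/15+16/n^2<12$.

For (b), part (a) lets us assume that $n$ is large, by increasing $C$. Choose $N$ so that (4) holds for every $U_j$, and take $\rho^4=1/n$. Since $r\le n^{-1/2}$,

$$
m\phi(U_j)\le m\big(|U_j|_4^4+4r|U_j|_6^3+6r^2|U_j|_\infty^2+4r^3+r^4\big)=3+O\Big(\sqrt{\tfrac{\log n}{n}}\Big).
$$

Condition (3) follows for a suitable $C$. ∎

## 5. Skewed marginals

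### 5.1. Dependence on the correlation matrix

With skewness, no threshold can be uniform in $R$, since nearly identical assets with moderate kurtosis must have nearly equal skewness.

**Proposition 4.** *Let $n\ge2$ and $\lambda\in(0,1]$. There is a correlation matrix $R\succeq\lambda I$ for which every distribution with $S_1=s$ and $S_2=-s$ satisfies $\max(K_1,K_2)\ge2s^2/(9\lambda)$.*

*Proof.* Take $R_{12}=1-\lambda$ and all other correlations zero. The Cauchy–Schwarz and Minkowski inequalities give

$$
2|s|=\big|\mathbb E(X_1-X_2)(X_1^2+X_1X_2+X_2^2)\big|\le\sqrt{2\lambda}\cdot3\sqrt{\max(K_1,K_2)}.\qquad∎
$$

### 5.2. A sufficient condition in large dimension

In a factor model, the numbers $\psi_j$ below may be taken to be the idiosyncratic shares of the variances.

**Theorem 5.** *For all $\lambda,\alpha,\varepsilon,M>0$ there is $n_0$ with the following property. Let $n\ge n_0$, and suppose that $R\succeq\operatorname{diag}(\psi)$ with every $\psi_j\ge\lambda$. If*

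$$
(1+\alpha)\Big(3-\frac23\psi_j^2\Big)+2\Big(1+\frac1\alpha\Big)\frac{S_j^2}{\psi_j}+\varepsilon\le K_j\le M\qquad(j=1,\dots,n), \tag{5}
$$

*then a valid factor with positive centre weight exists.*

When $\psi_j=\lambda$ and $|S|_\infty\le s$, optimising $\alpha$ gives the threshold

$$
\Big(\sqrt{3-2\lambda^2/3}+s\sqrt{2/\lambda}\Big)^2,
$$

which must be exceeded by a fixed margin. By Proposition 4, its term $2s^2/\lambda$ is within a factor of nine of what any generator needs. At $s=0$ the threshold is below 3. The Gaussian targets $S_j=0$, $K_j=3$ therefore have a valid factor whenever $R\succeq\lambda I$ and $n$ is large in terms of $\lambda$.

*Remark.* Theorem 5 provides the scenario set but does not assert that $L^{\circ3}$ and $L^{\circ4}$ are nonsingular. For fixed $R$, a feasible factor exists for all its targets outside a Lebesgue null set. Indeed, perturbing $L$ with $u,w$ fixed shows that each valid target is a limit of feasible targets. The feasible targets form a semialgebraic set, and such a set differs from its closure by a null set.

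### 5.3. Pearson's bound up to a constant

If all marginal kurtoses equal $\kappa$, Pearson's inequality requires $\kappa\ge1+|S|_\infty^2$. The two theorems give a converse in every dimension.

**Corollary 6.** *For every $\lambda\in(0,1]$ there is $C_\lambda$ such that, for every $n$, a valid factor exists whenever $R\succeq\lambda I$ and all kurtoses equal some $\kappa\ge C_\lambda(1+|S|_\infty^2)$.*

*Proof.* We first find $\delta\in(0,1]$ such that all targets with $R\succeq\lambda I$, $|S|_\infty\le\delta$, and $K_j=13$ are valid. For $n\ge n_0$, Theorem 5 with $\alpha=\varepsilon=1$ and $M=13$ allows $\delta=\sqrt\lambda$.

For each $n<n_0$, Theorem 1 gives a feasible factor $R^{1/2}Q$ with positive centre weight at $S=0$. The same $Q$ works near $(R,0)$, because $u$ and $w$ vary continuously. Compactness of the set of correlation matrices with $R\succeq\lambda I$ then gives a common $\delta$.

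Set $C_\lambda=13/\delta^2$ and $\beta=\sqrt{\kappa/13}\ge1$. The target with skewness $S/\beta$ and kurtoses 13 is valid. Replacing its coefficients $(u,w)$ by $(\beta u,\beta^2w)$ gives (1) for the original target. ∎

## 6. Conclusion

The linear growth of the kurtosis required by standard covariance roots can always be removed by rotation when skewness is zero, and the worst case threshold tends to 3. With skewness, a threshold independent of dimension holds for large $n$ when the kurtoses are bounded and the correlation matrix stays away from singularity.

These are existence results, and they do not show that a local rotation search will succeed. The dimension $n_0$ produced by our proof is far beyond practical sizes. It remains open whether $\kappa_n\le3$ for all $n$, and whether the upper bound $M$ in Theorem 5 can be dropped.

## Appendix A. Proofs

### A.1. A nonsingular starting factor

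**Lemma 7.** *Let $n\ge3$, let $c\in\mathbb R^n$ have no zero entry, and give $W=\{x:c^\top x=0\}$ any inner product. For every nonzero $z\in\mathbb R^n$, there is an orthonormal basis $x_1,\dots,x_{n-1}$ of $W$ such that $z,x_1^{\circ4},\dots,x_{n-1}^{\circ4}$ are linearly independent.*

*Proof.* Up to scale, $c$ is the only linear relation among the coordinate functionals on $W$. Any two of them are therefore independent.

Let $n=3$. The unit vector $x(\theta)$ at angle $\theta$ in $W$ has coordinates $r_j\cos(\theta-\theta_j)$, where $r_j>0$ and the $\theta_j$ are distinct modulo $\pi$. Divide coordinate $j$ of $z$ and of all fourth powers by $r_j^4$. Then $x(\theta)^{\circ4}$ and $x(\theta+\pi/2)^{\circ4}$ have the same span as $\tau$ and $\mathbf1+\tau^{\circ2}$, where $\tau_j=\cos2(\theta-\theta_j)$.

These two vectors are always independent. The map $t\mapsto t/(1+t^2)$ is injective on $[-1,1]$, so dependence would force $\tau_1=\tau_2=\tau_3$. That would put three distinct points of a circle on a line.

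Suppose that $z$ lies in their span for every $\theta$. Taking $\theta=(\theta_j+\theta_l)/2$ gives $z_j=z_l$, so $z$ is a nonzero multiple of $\mathbf1$. For generic $\theta$ the $\tau_j$ are distinct, and then $\mathbf1,\tau,\mathbf1+\tau^{\circ2}$ are independent. This contradiction settles $n=3$.

For $n\ge4$, let $p^j\in W$ represent the $j$th coordinate functional. The strict Cauchy–Schwarz inequality gives $p^1_1p^2_2>|p^1_2p^2_1|$, so $(p^1)^{\circ4}$ and $(p^2)^{\circ4}$ are independent. One of them, say the first, is not parallel to $z$. Subtracting a multiple of it from $z$ leaves a nonzero vector $z'$ with $z'_1=0$.

The orthogonal complement of $p^1$ in $W$ is $W\cap\{x_1=0\}$. Apply induction to this space and $z'$, and add the normalised $p^1$ to the resulting basis. ∎

### A.2. Proof of Proposition 3

**The extremal vertex.** Put $c=R^{-1}\ell$. Changing the sign of $\ell_j$ cannot increase $\|\ell\|$, so

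$$
\ell_jc_j\ge\ell_j^2(R^{-1})_{jj}\ge\sqrt{K_j},\qquad \|\ell\|^2\ge n\sqrt{K_*}. \tag{6}
$$

In particular, Lemma 7 applies to $W=\ell^\perp$ and $z=K=\ell^{\circ4}$. By analyticity, the bases $N$ for which $[\ell,N]^{\circ4}$ is nonsingular are dense. Since (3) is strict, we may assume that $N$ is one of them.

**A family of factors.** For $y\in\mathbb R^n$ with positive entries, set

$$
\nu=\|y\circ\ell\|,\qquad q=\frac{y\circ\ell}{\nu},\qquad q^0=\frac{\ell}{\|\ell\|},\qquad \cos\theta=\langle q,q^0\rangle .
$$

By (6), we may take $0\le\theta<\pi/2$. Define

$$
N_i(y)=N_i-\frac{\langle N_i,q\rangle}{1+\cos\theta}\,(q+q^0).
$$

This is the image of $N_i$ under the reflection that sends $q^0$ to $-q$. Hence $L(y)=[q,N(y)]$ is a factor. Write $f_j(y)=|N_{j\cdot}(y)|_4^4$. With $w=(\nu^4,t,\dots,t)$, the equation $L(y)^{\circ4}w=K$ becomes

$$
y_j^4K_j+t f_j(y)=K_j\qquad(j=1,\dots,n). \tag{7}
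$$

**A barrier.** Let $y\in[\rho,1]^n$, and suppose that $y_j=\rho$ for some $j$. We claim that

$$
f_j(y)\le\Phi K_j/K_*. \tag{8}
$$

Maximality of $\ell$ over the box gives

$$
\Big\|y\circ\ell-\frac{1+\rho}{2}\ell\Big\|\le\frac{1-\rho}{2}\|\ell\|,
$$

and hence $\sin\theta\le(1-\rho)/(1+\rho)$. By (6), $\nu\cos\theta\ge\rho\|\ell\|$, so $|q_j|\le|q^0_j|\cos\theta$. Since $\sum_i\langle N_i,q\rangle^2=\sin^2\theta$, we obtain

$$
|N_{j\cdot}(y)-N_{j\cdot}|_2=\frac{|q_j+q_j^0|\sin\theta}{1+\cos\theta}\le|q_j^0|\sin\theta\le r\,(K_j/K_*)^{1/4}.
$$

Multiplying the row by $(K_*/K_j)^{1/4}$ and using (2) gives $f_j(y)\le\phi(N_{j\cdot})K_j/K_*$. Also $f_j(y)\le1$, because the rows of a factor have Euclidean norm one. This proves (8).

Put $T=(1-\rho^4)K_*/\Phi$. Every solution of (7) with $0\le t<T$ and all $y_j\ge\rho$ has $y\in(\rho,1]^n$. The upper bound follows from (7), and the strict lower bound from (8).

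**Continuation.** We use two facts from Bochnak et al. (1998, Sections 2.8 and 9.5). A semialgebraic set has the same dimension as its Zariski closure, and a real algebraic curve has an even number of half-branches at each point.

Treat $(y,\nu,t)$ as variables subject to $\nu^2=\|y\circ\ell\|^2$. The equations (7) and the function $\det L(y)^{\circ4}$ are rational in these variables, with positive denominators when $y$ and $\nu$ are positive.

At $t=0$, the only positive solution is $y=\mathbf1$, $\nu=\|\ell\|$. By the implicit function theorem, the nearby solutions form a semialgebraic analytic arc parametrised by $t$. Its Zariski closure $\mathcal C$ is a curve, which is irreducible because the arc is analytic and connected. The equations, with denominators cleared, hold on $\mathcal C$. The numerator of the determinant is nonzero at the starting point, so it has only finitely many zeros on $\mathcal C$.

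Fix $T'\in(0,T)$ and consider

$$
\mathcal C\cap\{y_j\ge\rho\text{ for all }j,\ \nu\ge0,\ 0\le t\le T'\}.
$$

This set is compact, semialgebraic, and of dimension one, so it is a finite graph. By the barrier, it does not meet any face $y_j=\rho$. Every vertex with $0<t<T'$ therefore has even degree, while the unique point with $t=0$ has degree one.

The component of that point must contain another vertex of odd degree, necessarily with $t=T'$. Consequently, for all but finitely many $t\in[0,T']$, equation (7) has a solution $y\in(\rho,1]^n$ with $L(y)^{\circ4}$ nonsingular.

**The probabilities.** At such a solution, $\nu^4\ge\rho^4\|\ell\|^4\ge\rho^4n^2K_*$. With $u=0$,

$$
\sum_i\frac1{d_i}\le\frac1{\rho^4n^2K_*}+\frac{n-1}{t}.
$$

By (3), this is below one when $t$ is close to $T$. Since $L^{\circ4}$ is nonsingular, positivity of $w$ and this strict inequality survive a small rotation of $L$. We choose one that also makes $L^{\circ3}$ nonsingular, and $u=0$ still matches $S=0$. ∎

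### A.3. Proof of Proposition 2

Let $d\ge2$ be the largest power of two with $d^2+d\le n$. Then $d+2>\sqrt n/2$. Index the coordinates of $\mathbb R^d$ by the field $\mathbb F_d$, and let $\operatorname{Tr}$ be its trace to $\mathbb F_2$. For $a,b\in\mathbb F_d$, define the unit vector

$$
p_{ab}(x)=d^{-1/2}(-1)^{\operatorname{Tr}(ax+bx^3)}.
$$

In characteristic two, $x^3+y^3+z^3+(x+y+z)^3=(x+y)(y+z)(z+x)$. Four field elements therefore have zero sum and zero sum of cubes exactly when they are equal in pairs. Orthogonality of characters gives, for $Y\in\mathbb R^d$,

$$
\sum_{a,b}(p_{ab}^\top Y)^4+2\sum_xY_x^4=3|Y|_2^4. \tag{9}
$$

Let $R_0$ be the Euclidean Gram matrix of the $p_{ab}$ and the $d$ coordinate vectors, with repetitions to reach order $n$. The coordinates of a centred random vector with covariance $R_0$ are the inner products of these vectors with some $Y$ satisfying $\mathbb EYY^\top=I_d$. If all their fourth moments are at most $\kappa$, then (9) and Jensen's inequality give $(d^2+2d)\kappa\ge3d^2$. Hence

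$$
\kappa\ge3-\frac6{d+2}>3-\frac{12}{\sqrt n}.
$$

Suppose that each positive definite matrix $(1-\delta)R_0+\delta I$ admitted a centred distribution with fourth moments at most $3-12/\sqrt n$. As $\delta\to0$, a subsequence would converge in law. The limit would have covariance $R_0$ by uniform integrability, and it would satisfy the same fourth moment bound by Fatou's lemma. This is a contradiction.

For the second assertion, use three unit vectors in the plane at angles $0,\pi/3,2\pi/3$. They satisfy $\sum_j(p_j^\top Y)^4=\frac98|Y|_2^4$, and the same argument gives the bound $3/2$. ∎

### A.4. Proof of Theorem 5

For $\eta\in(0,1/2)$, put

$$
F_j=3\eta+(1+\alpha)\int_\eta^1\Big(3-2\tau^2\psi_j^2+\frac{4\tau S_j^2}{\alpha(1-\eta^2)^2\psi_j}\Big)d\tau .
$$

We have $\psi_j\le1$, and (5) bounds $S_j$. As $\eta\to0$, $F_j$ converges uniformly to the left side of (5) without $\varepsilon$. Fix $\eta$ so that $\varepsilon/2\le K_j-F_j\le M$ for all $j$.

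From now on, implicit constants depend only on $\lambda,\alpha,\varepsilon,M$, and $\tilde O$ also hides powers of $\log n$. Operator norms use $\|\cdot\|$ on the space of assets and the Euclidean norm on coefficients. Rows are measured in the Euclidean norm. Set

$$
k=\lfloor n^{1/4}\rfloor,\qquad b=n/k,\qquad h=n^{-1/20},\qquad a=n^{-1/30}b^{-1/2}.
$$

These choices give

$$
\tilde O(n^{-1/2}+h^2b^{-1/2})=o(ah),\qquad a^2b+n/b^2=o(h). \tag{10}
$$

Let $\mathcal T=\{v_j,e_j:1\le j\le n\}$. Since $R\succeq\lambda I$, each $x\in\mathcal T$ has $\|x\|=O(1)$ and $|R^{-1}x|_2=O(1)$.

**Step 1. The reserved columns.** Assign each asset independently and uniformly to one of $k$ blocks $B_1,\dots,B_k$, and write $B(j)$ for the block containing $j$. Take independent uniform signs $s_j,s'_j$ and put

$$
z_0=\sum_js'_j(K_j-F_j)^{1/4}e_j,\qquad z_t=\sum_{j\in B_t}s_je_j\quad(1\le t\le k).
$$

Let $Z$ have columns $z_t/\|z_t\|$ for $0\le t\le k$, and let $P$ project onto their orthogonal complement. With probability tending to one, for all indices,

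$$
|B_t|\asymp\|z_t\|^2\asymp b\ \ (t\ge1),\qquad \|z_0\|^2\asymp n,\qquad Z^\top R^{-1}Z=I+O(h), \tag{11}
$$

$$
\|(I-P)x\|=\tilde O(b^{-1/2})\ \ (x\in\mathcal T),\qquad \sum_{l\in B(j)}|(R^{-1})_{jl}|=O(\sqrt n/k). \tag{12}
$$

The block sizes follow from Chernoff's bound. Given the blocks, the Gram matrix of $z_0/\sqrt n,z_1/\sqrt b,\dots,z_k/\sqrt b$ has a diagonal expectation, with diagonal entries between positive constants. The variances of its entries sum to $O(b^{-2}\operatorname{tr}R^{-2})=O(n^{-1/2})=o(h^2)$. Markov's inequality now gives (11).

For (12), Hoeffding's inequality gives $\langle x,z_0\rangle^2=\tilde O(1)$ and

$$
\langle x,z_t\rangle^2\le O(\log n)\sum_{j\in B_t}(R^{-1}x)_j^2\qquad(t\ge1).
$$

Summing over $t$ and using (11) proves the first estimate. Given the label of the block containing $j$, the sum in the second estimate has independent terms and mean $O(1+\sqrt n/k)$. The squares of the ranges of its terms sum to $O(1)$, so Hoeffding's inequality applies again. Fix an outcome satisfying (11) and (12).

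**Step 2. The other columns.** Put $\bar S_j=S_j-as_j$ and $\Psi=\operatorname{diag}(\psi)$. We build an orthonormal basis of the range of $P$, indexing each column by the dimension $m$ that remains when it is chosen. Start with $m=n-k-1$ and $P_m=P$. While $m>\eta n$, set $\tau=m/n$ and draw a fresh vector

$$
G=\Psi^{1/2}\xi+(R-\Psi)^{1/2}\zeta .
$$

Here $\zeta$ is standard Gaussian. The $\xi_j$ are two point variables, independent of each other and of $\zeta$, with mean zero, variance one, and third moment

$$
\gamma_j=\frac{2\bar S_j}{(1-\eta^2)\sqrt{\alpha\tau}\,\psi_j^{3/2}}.
$$

They are uniformly bounded and have fourth moments $1+\gamma_j^2$. Set

$$
N_m=\frac{P_mG}{\|P_mG\|},\qquad u_m=\sqrt{\alpha n},\qquad P_{m-1}=P_m-N_m\langle N_m,\cdot\rangle ,
$$

using any unit vector in the range of $P_m$ if $P_mG=0$.

Complete the basis with a uniformly random orthonormal basis of the last $\lfloor\eta n\rfloor$ dimensions, and give these columns $u_m=0$. Let $N$ collect all $n-k-1$ columns, and put $w_m=u_m^2+n$ for each.

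**Step 3. Their moments.** Define $g_j=\sum_mu_mN_{jm}^2N_m$. We show that, with probability tending to one, for all $j$ and $l$,

$$
\sum_mu_mN_{jm}^3=\bar S_j+\tilde O(n^{-1/2}),\qquad \sum_mw_mN_{jm}^4=F_j+o(h), \tag{13}
$$

$$
\max_m|N_{jm}|=\tilde O(n^{-1/2}),\qquad \langle g_j,e_l\rangle=O\big(|(R^{-1})_{jl}|\big)+\tilde O(n^{-1/2}). \tag{14}
$$

For $m>\eta n$, write $X=P_mG/\sqrt\tau$, and let $\mathbb E_m$ denote expectation given the earlier columns. The covariance of $G$ is $R$, so

$$
\mathbb E_m\langle x,X\rangle\langle y,X\rangle=\langle x,P_my\rangle/\tau .
$$

For $x\in\mathcal T$, the variable $\langle x,X\rangle$ is conditionally subgaussian with bounded parameter. Moreover, $\|P_mG\|^2$ is the quadratic form in $(\xi,\zeta)$ of a Euclidean orthogonal projection of rank $m$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability that it differs from $m$ by more than $t$ by $2\exp(-c\min\{t^2/m,t\})$, for a constant $c>0$. Thus, with high probability, at every step,

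$$
\sqrt n\,N_m=(1+\tilde O(n^{-1/2}))X,\qquad \langle x,X\rangle=\tilde O(1)\quad(x\in\mathcal T).
$$

Truncate these linear forms at $\log n$, which changes their conditional moments by less than any power of $1/n$, and apply Azuma's inequality. With high probability,

$$
\frac1n\sum_mc_m\Big(\prod_{i=1}^p\langle x_i,\sqrt nN_m\rangle-\mathbb E_m\prod_{i=1}^p\langle x_i,X\rangle\Big)=\tilde O(n^{-1/2}). \tag{15}
$$

By a union bound, this holds for all partial sums over $m>\eta n$, all $p\le4$, all $x_i\in\mathcal T$, and both sequences $c_m=1$ and $c_m=n/(m-1)$.

For $x,y\in\mathcal T$, let $D_m=(n/m)\langle x,P_my\rangle$. Then

$$
D_{m-1}-D_m=-\frac{n\langle x,N_m\rangle\langle y,N_m\rangle-D_m}{m-1}.
$$

Using (12) for the initial value and (15) for the increments, we obtain

$$
\langle x,P_my\rangle=\tau\langle x,y\rangle+\tilde O(n^{-1/2})\qquad(m\ge\lfloor\eta n\rfloor). \tag{16}
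$$

Consequently $\mathbb E_mX_j^2=1+\tilde O(n^{-1/2})$, and the coefficient of $\xi_i$ in $X_j$ is

$$
\sqrt{\psi_i/\tau}\,\langle v_j,P_me_i\rangle=\sqrt{\tau\psi_j}\,\mathbf 1_{\{i=j\}}+\tilde O(n^{-1/2}).
$$

Adding the cumulants of the independent terms gives

$$
\mathbb E_mX_j^3=\frac{2\tau\bar S_j}{(1-\eta^2)\sqrt\alpha}+\tilde O(n^{-1/2}),\qquad \mathbb E_mX_j^4=3+\tau^2\psi_j^2(\gamma_j^2-2)+\tilde O(n^{-1/2}).
$$

The same computation gives

$$
\mathbb E_mX_j^2\langle e_l,X\rangle=O\big(|(R^{-1})_{jl}|\big)+\tilde O(n^{-1/2}).
$$

Here the term from $\xi_j$ is bounded by (16). The other terms total $\tilde O(1/n)\cdot O(\sqrt n)$, because the coefficients of $\xi$ in $\langle e_l,X\rangle$ have bounded Euclidean norm.

In the last $\lfloor\eta n\rfloor$ columns, row $j$ is conditionally uniform on a sphere of squared radius $\eta+\tilde O(n^{-1/2})$, by (16). By (4), its entries are $\tilde O(n^{-1/2})$ and it contributes $3\eta+\tilde O(n^{-1/2})$ to the fourth moment.

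Now apply (15) with $c_m=1$ and replace the sums by integrals over $[\eta,1]$, with error $O(k/n)$. Since $\bar S_j-S_j=o(h)$, this proves (13) and (14). Fix an outcome for which they hold. Together with (12), they imply

$$
\|g_j\|^2=\sum_mu_m^2N_{jm}^4=O(1),\qquad \sum_{l\in B(j)}|\langle g_j,e_l\rangle|=\tilde O(\sqrt n/k). \tag{17}
$$

**Step 4. Moving the reserved columns.** Now let $x,y\in[-h,h]^n$. All estimates below are uniform in these parameters. Define $Z'=Z+\Delta$ by

$$
Z'_0=(\mathbf1+y)\circ Z_0,\qquad Z'_t=(\mathbf1+x)\circ Z_t\quad(t\ge1).
$$

The blocks are disjoint, so $\Delta$ has operator norm $O(h)$. Row $j$ of $Z$ has two nonzero entries, one of size $O(n^{-1/2})$ in column zero and one of size $O(b^{-1/2})$ in the column of $B(j)$. Row $j$ of $\Delta$ has norm $O(hb^{-1/2})$.

Normalise $Z'_0$, project it out of the other columns, and multiply those columns by the inverse square root of their Gram matrix. This produces orthonormal columns $A=Z'\Gamma$, where $\Gamma=I+O(h)$ and $\Gamma_{t0}=0$ for $t\ge1$. Put

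$$
H=A^\top R^{-1}N=\Gamma^\top\Delta^\top R^{-1}N=O(h),\qquad N'=(N-AH)(I-H^\top H)^{-1/2}.
$$

Then $L=[A,N']$ is a factor that depends continuously on $(x,y)$.

We have $NH^\top=P\Delta\Gamma$. By (12) applied to $v_j$, row $j$ of this matrix has norm $\tilde O(hb^{-1/2})$. Also $(I-H^\top H)^{-1/2}=I+H^\top W$ for a matrix $W=O(h)$. It follows that $\delta_j=N'_{j\cdot}-N_{j\cdot}$ satisfies

$$
\delta_j=-Z_{j\cdot}\Delta^\top R^{-1}N+\tilde O(h^2b^{-1/2}),\qquad |\delta_j|_2=O(hb^{-1/2}).
$$

The part of the change in $\sum_mu_mN_{jm}^3$ that is linear in $\delta_j$ is therefore

$$
-3\sum_tZ_{jt}\langle\Delta_t,g_j\rangle+\tilde O(h^2b^{-1/2}).
$$

By (17), the term $t=0$ is $O(hn^{-1/2})$. The only other nonzero term is $O(h/b)\cdot\tilde O(\sqrt n/k)=\tilde O(hn^{-1/2})$.

By (14), the quadratic and cubic parts of the change total $\tilde O(|\delta_j|_2^2+\sqrt n|\delta_j|_2^3)=O(h^2b^{-1/2})$. The weighted norm $(\sum_mw_mN_{jm}^4)^{1/4}$ changes by $O(n^{1/4}|\delta_j|_2)=o(h)$. Hence (10) and (13) give

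$$
\sum_mu_m(N'_{jm})^3=\bar S_j+o(ah),\qquad \sum_mw_m(N'_{jm})^4=F_j+o(h). \tag{18}
$$

**Step 5. Exact matching.** Give the columns of $A$ the coefficients

$$
\hat u_0=0,\quad \hat w_0=\Big(\frac{\|z_0\|}{\Gamma_{00}}\Big)^4,\qquad \hat u_t=a\Big(\frac{\|z_t\|}{\Gamma_{tt}}\Big)^3,\quad \hat w_t=\hat u_t^2+n\quad(t\ge1).
$$

Column zero contributes exactly $(K_j-F_j)(1+y_j)^4$ to the fourth moment of asset $j$. The other reserved columns contribute $O((a^2b^3+n)b^{-2})=o(h)$ in total, since $|A_{j\cdot}|_2=O(b^{-1/2})$.

For $j\in B_t$ and $i\ge1$, we have $A_{ji}=Z'_{jt}\Gamma_{ti}+Z'_{j0}\Gamma_{0i}$. Thus

$$
\frac{\|z_i\|A_{ji}}{\Gamma_{ii}}=
\begin{cases}
s_j(1+x_j)+O(hk^{-1/2}),&i=t,\\
O(|\Gamma_{ti}|+|\Gamma_{0i}|),&i\ne t.
\end{cases}
$$

The terms with $i\ne t$ have squares summing to $O(h^2)$, so their cubes sum to $O(h^3)$. The reserved columns therefore contribute $as_j(1+x_j)^3+o(ah)$ to the third moment.

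Let $u,w$ now collect the coefficients of all $n$ columns. Adding (18) gives

$$
s_j\big((L^{\circ3}u)_j-S_j\big)=a\big((1+x_j)^3-1\big)+o(ah),
$$

$$
(L^{\circ4}w)_j-K_j=(K_j-F_j)\big((1+y_j)^4-1\big)+o(h).
$$

For large $n$, each of these $2n$ continuous functions is negative on the face where its own coordinate equals $-h$, and positive on the opposite face. By the Poincaré–Miranda theorem (Miranda, 1940), such functions have a common zero in the cube. At that point both moment equations in (1) hold exactly.

Finally, $d_i=n$ for $n-1$ of the columns, while column zero has $d_0=\hat w_0\asymp n^2$. Therefore $\sum_i1/d_i=1-1/n+O(n^{-2})<1$. ∎
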